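\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\Eh}{\widehat{E}_{sq}}
\newcommand{\eh}{\hat{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{On lower semicontinuity of the squashed entanglement at states with finite skew information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov conjectured that the squashed entanglement of an infinite-dimensional state equals the limit of its values at finite-dimensional truncations. He proved this under finite entropy assumptions, which amount to finiteness of the mean value of a suitable local Hamiltonian $G$. We show, for any number of parties, that it suffices to assume finiteness of the Wigner--Yanase skew information of $\sqrt{G}$. The squashed entanglement is lower semicontinuous at every such state, even if all its entropies and its mutual information are infinite.

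It follows that the conjecture holds for all maximally correlated states and for all states with finite mutual information. It also holds for every state in which all parties but one hold finitely many bosonic modes, each subjected to nonzero, arbitrarily weak loss. For arbitrary states the conjecture remains open.

The proof uses an approximate parallelogram law for the quantum conditional mutual information. This law also gives a necessary and sufficient condition for convergence of the conditional mutual information to its value at a limit state, provided that this value is finite.
\end{abstract}

\tableofcontents

\section{Introduction}

The squashed entanglement of a state $\rho$ of a system $A=A_1\ldots A_m$ is
\begin{equation}\label{se}
E_{sq}(\rho)=\tfrac12\inf I(A_1\!:\ldots:\!A_m|C),
\end{equation}
where the infimum of the quantum conditional mutual information (QCMI) is over all extensions of $\rho$ to $AC$ \cite{CW,AHS,Y}. In finite dimensions it is a continuous additive entanglement measure.

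In infinite dimensions there are two candidates for this quantity. One can keep formula (\ref{se}) and use the lower semicontinuous extension of QCMI constructed in \cite{CMI}. Alternatively, one can take the \emph{universal extension}
\begin{equation}\label{ue}
\Eh(\rho)=\sup_{P}E_{sq}(P\rho P),\qquad P=P_1\otimes\ldots\otimes P_m,
\end{equation}
where the $P_k$ run over finite rank projectors. Always $\Eh\leq E_{sq}$. Shirokov conjectured that the two functions coincide, which is equivalent to lower semicontinuity of $E_{sq}$ \cite{SE,LS}. If they differed, a state could carry squashed entanglement that none of its finite-dimensional parts detects.

Equality is proved in \cite{SE} for bipartite states such that one of $H(\rho_{A_1})$, $H(\rho_{A_2})$, $H(\rho)$ is finite. It is proved in \cite{LS} for multipartite states all of whose marginal entropies are finite. The recent theorem of Ma, Shirokov and Zhang on the entanglement of formation \cite{MSZ} implies it for all bipartite separable states.

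A marginal entropy is finite exactly when the marginal has finite mean energy for some Hamiltonian with a finite partition function. Finite energy allows one to discard the high energy part of the state uniformly over all extensions. With infinite energy this is impossible. Good extensions at different energy scales then have to be joined into one exact extension of $\rho$, without destroying the coherence between the scales.

We show that this can be done if the coherence is moderate, however large the energy is. Let $G=G_1+\ldots+G_m$ be a sum of positive local Hamiltonians with pure point spectra, of which the first $m-1$ have finite partition functions at some temperature. Our main result (Theorem \ref{main} in Section 4) is the implication
\begin{equation}\label{impl}
\big\|[\sqrt{G},\sqrt{\rho}\,]\big\|_2<+\infty\quad\Longrightarrow\quad E_{sq}(\rho)=\Eh(\rho).
\end{equation}
The finite energy condition reads $\|\sqrt G\sqrt\rho\|_2<+\infty$, so the product is replaced by a commutator. The hypothesis of (\ref{impl}) says that a purifying system can estimate $\sqrt G$ with finite mean square error.

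In Section 5 we deduce that $E_{sq}=\Eh$ on the following classes, with no assumption on entropies:
\begin{itemize}
\item all states with finite mutual information;
\item all maximally correlated states;
\item all states of finitely many modes commuting with the total photon number;
\item all states in which $A_1,\ldots,A_{m-1}$ consist of finitely many modes, each of which has passed through a non-unitary phase-covariant Gaussian channel.
\end{itemize}
The input state in the last item is arbitrary. So any gap between $E_{sq}$ and $\Eh$ would be closed by arbitrarily weak loss. We do not prove that the gap vanishes for every state.

The tool, described in Section 3, is that QCMI regarded as a function of a purifying \emph{vector} is almost a quadratic form. This also settles the problem behind a conjecture in \cite{LS}, namely to find a condition that is both necessary and sufficient for convergence of the mutual information. The condition proposed there is not necessary (Remark \ref{rem}). Theorem \ref{crit} gives an exact one, for conditional and multipartite information as well.

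Comparing two ensembles with the same average is the method used by Linden, Popescu and Smolin to bound the entanglement of superpositions \cite{LPS}. Theorem \ref{crit} is an analogue of the Brezis--Lieb lemma \cite{BL}. The use of slowly varying cutoffs follows the IMS localization of Schr\"odinger operators \cite{CFKS}.

\section{Preliminaries}

All Hilbert spaces are separable, logarithms are natural and $m\geq2$. The set of states on $\H$ is $\S(\H)$. We write $H(\rho)$ for the von Neumann entropy and $H(\rho\|\sigma)$ for the relative entropy.

Functions of one state are extended to positive trace class operators by $f(c\rho)=cf(\rho)$, $c\geq0$. The Shannon entropy of a finite family $p=\{p_x\}$ of nonnegative numbers is extended in the same way:
$$
S(p)=\sum_x\eta(p_x)-\eta\Big(\sum_xp_x\Big),\qquad \eta(t)=-t\log t.
$$
This function is continuous, nonnegative and superadditive, and hence nondecreasing in each $p_x$. For a family of $N$ numbers $S(p)\leq(\sum_xp_x)\log N$. For any vectors $\varphi_i$,
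\begin{equation}\label{mix}
H\Big(\sum_i\pr{\varphi_i}\Big)\leq S(\{\|\varphi_i\|^2\}),
\end{equation}
with equality if the vectors are orthogonal.

We write $I(\omega)=I(A_1\!:\ldots:\!A_m|C)_\omega$ for the extended QCMI. We need the following properties (\cite{CMI}; see \cite[Section 3]{LS}).
\begin{enumerate}
\item[1)] The function $I$ takes values in $[0,+\infty]$, is lower semicontinuous and is invariant under local unitaries. In finite dimensions it equals $\sum_kH(A_k|C)-H(A|C)$.
\item[2)] $I(\omega)=\sum_{k<m}I(A_k\!:\!A_{k+1}\ldots A_m|C)_\omega\leq2\sum_{k<m}H(\omega_{A_k})$.
\item[3)] $I(\omega)=\lim_n\lim_lI(P^{nl}\omega P^{nl})$, where $P^{nl}=P^n_1\otimes\ldots\otimes P^n_m\otimes P_C^l$ and the factors are finite rank projectors strongly converging to the unit operators.
\end{enumerate}

The function $\Eh$ is lower semicontinuous, does not increase under local channels and satisfies $\Eh\leq E_{sq}$ (\cite{SE}, \cite[Section 5.2.2]{LS}).

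We will also use the inequality
\begin{equation}\label{cc}
E_{sq}\Big(\sum_{j=1}^\infty\rho_j\Big)\leq\sum_{j=1}^\infty E_{sq}(\rho_j),
\end{equation}
valid for positive operators with summable traces. To prove it, take extensions $\omega_j$ of $\rho_j$ and add the index $j$ to the conditioning system. The equality $I(\sum_{j\leq n}\omega_j\otimes\pr j)=\sum_{j\leq n}I(\omega_j)$ holds in finite dimensions, and so it holds in general by property 3. It remains to let $n\to\infty$ and use lower semicontinuity.

\section{QCMI as a function of a vector}

For a vector $\varphi\in\H_{ACD}$, not necessarily normalized, put
$$
q(\varphi)=I(\Tr_D\pr\varphi).
$$
The function $q$ is nonnegative and lower semicontinuous, and $q(c\varphi)=|c|^2q(\varphi)$.

\subsection{The approximate parallelogram law}

If $q$ were a quadratic form, the sum $\sum_iq(\varphi_i)$ would depend only on $\sum_i\pr{\varphi_i}$. This is true up to an error that does not involve any dimension.

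\begin{lemma}\label{par}
If $\omega=\sum_i\pr{\varphi_i}=\sum_j\pr{\varphi'_j}$ for two finite families of vectors in $\H_{ACD}$, then
$$
\sum_iq(\varphi_i)\leq\sum_jq(\varphi_j')+mH(\omega).
$$
\end{lemma}

\emph{Proof.} Assume first that $A$ and $C$ are finite-dimensional and that $\Tr\,\omega=1$. In the state $\sum_i\pr{\varphi_i}\otimes\pr i_Z$ we have
$$
I(\omega_{AC})-\sum_iq(\varphi_i)=\sum_{k=1}^mI(A_k\!:\!Z|C)-I(A\!:\!Z|C).
$$
Here $0\leq I(A_k\!:\!Z|C)\leq I(A\!:\!Z|C)\leq I(ACD\!:\!Z)=H(\omega)$. So the left side lies between $-H(\omega)$ and $(m-1)H(\omega)$. The same holds for the second family, and the claim follows.

In general, apply this to the vectors $P^{nl}\varphi_i$ and $P^{nl}\varphi_j'$ and use property 3. The entropy of $P^{nl}\omega P^{nl}$ tends to $H(\omega)$, since these operators have bounded rank. $\square$
\medskip

For any vectors $\psi,\xi$, any $\varepsilon>0$ and any $t\in(0,1)$ we have
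\begin{align*}
\pr{\psi+\xi}+\varepsilon\pr{\psi-\xi/\varepsilon}&=(1+\varepsilon)\pr\psi+(1+1/\varepsilon)\pr\xi,\\
\pr{\psi+t\xi}+t(1-t)\pr\xi&=t\pr{\psi+\xi}+(1-t)\pr\psi.
\end{align*}
Put $r_\varepsilon(a,b)=mS(\{(1+\varepsilon)a^2,(1+1/\varepsilon)b^2\})$. Lemma \ref{par} and (\ref{mix}) give
\begin{equation}\label{up}
q(\psi+\xi)+\varepsilon q(\psi-\xi/\varepsilon)\leq(1+\varepsilon)q(\psi)+(1+1/\varepsilon)q(\xi)+r_\varepsilon(\|\psi\|,\|\xi\|)
\end{equation}
and
\begin{equation}\label{low}
q(\psi+t\xi)+t(1-t)q(\xi)\leq tq(\psi+\xi)+(1-t)q(\psi)+mS(\{\|\psi+t\xi\|^2,\|\xi\|^2\}).
\end{equation}
For fixed $\varepsilon$ and $t$, both remainders tend to zero as $\|\xi\|\to0$, uniformly in $\|\psi\|\leq1$.

\subsection{A convergence criterion for QCMI}

Every converging sequence of states has a converging sequence of purifying vectors, for example the canonical ones. So the following theorem applies to every sequence whose limit has finite QCMI.

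\begin{theorem}\label{crit}
Let unit vectors $\psi_n\in\H_{ACD}$ converge to $\psi_0$, let $\rho^n=\Tr_D\pr{\psi_n}$ and assume that $I(\rho^0)<+\infty$.

{\rm A)} $I(\rho^n)\to I(\rho^0)$ if and only if $q(\psi_n-\psi_0)\to0$.

{\rm B)} If the sequence $I(\rho^n)$ is bounded, then
$$
I(\rho^n)=I(\rho^0)+q(\psi_n-\psi_0)+o(1).
$$
\end{theorem}

Part B states that a discontinuity jump of QCMI is exactly the QCMI carried by the vanishing difference of the purifications.
\smallskip

\emph{Proof.} Let $\xi_n=\psi_n-\psi_0$. By lower semicontinuity, $q(\psi_0+s\xi_n)\geq q(\psi_0)-o(1)$ for each fixed real $s$. Inserting this in (\ref{low}) and (\ref{up}) gives
$$
q(\psi_0)+(1-t)q(\xi_n)-o(1)\leq q(\psi_n)\leq q(\psi_0)+(1+1/\varepsilon)q(\xi_n)+o(1)
$$
for each fixed $t\in(0,1)$ and $\varepsilon>0$. This proves A. If $q(\psi_n)$ is bounded, then $q(\xi_n)$ is bounded for large $n$, and B follows by taking $t$ small and $\varepsilon$ large. $\square$

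\begin{remark}\label{rem}
It is conjectured in \cite[Section 5.1.1]{LS} that $I(A_1\!:\!A_2)$ converges to its finite value at the limit state only if there are converging extensions along which $H(A_1E)$ or $H(A_2E)$ converges to a finite value. This fails already for constant sequences. The reason is known: the entanglement of purification can be infinite when the mutual information is finite (see \cite{CW2} and the example of Lami and Winter discussed in \cite{App}).

For instance, let $\rho=\sum_{j\geq1}2^{-j}\alpha_j$. Here $\alpha_j$ is the normalized antisymmetric projector on $\mathcal K_j\otimes\mathcal K_j$, and the $\mathcal K_j$ are mutually orthogonal subspaces of dimension $2^{2^j}$. Then $I(A_1\!:\!A_2)\leq4\log2$, while $H(A_1)=+\infty$. Every extension of $\rho$ is invariant under the swap of $A_1$ and $A_2$. Weak monotonicity \cite{LR} therefore gives $H(A_1E)=H(A_2E)\geq H(A_1)=+\infty$.
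\end{remark}

\subsection{Measurements of functions of local observables}

By a \emph{local partition} we mean a family of projectors $P_x=P^1_{x_1}\otimes\ldots\otimes P^m_{x_m}$, called cells, where each $\{P^k_{x_k}\}$ is a finite resolution of the identity on $\H_{A_k}$.

\begin{lemma}\label{meas}
Let $\{P_x\}$ be a local partition, and let $\{Q_y\}$ be a local partition refining it with at most $N$ cells. Let $F_0$ and $F_1$ be real linear combinations of the $Q_y$ such that $F_0^2+F_1^2$ is the unit operator. Assume that $F_0$ and $F_1$ are scalar on each cell $P_x$ with $x$ outside a set $W$. Then for any $\varphi\in\H_{ACD}$, with $p_x=\|P_x\varphi\|^2$,
$$
q(F_0\varphi)+q(F_1\varphi)\leq q(\varphi)+2m\Big[S(p)+\log N\sum_{x\in W}p_x\Big].
$$
\end{lemma}

\emph{Proof.} Consider the local unitaries $U=\bigotimes_k\sum_{x_k}\pm P^k_{x_k}$. For any vector $\zeta$, the average of $\pr{U\zeta}$ over all choices of signs is $\sum_x\pr{P_x\zeta}$. Since $q(U\zeta)=q(\zeta)$, Lemma \ref{par} shows that each of the quantities
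$$
q(\zeta)\quad\text{and}\quad\sum_xq(P_x\zeta)
$$
exceeds the other by at most $mS(\{\|P_x\zeta\|^2\})$. The same is true for the partition $\{Q_y\}$.

Apply this to $F_0\varphi$ and $F_1\varphi$. By superadditivity of $S$,
$$
\sum_{a=0,1}q(F_a\varphi)\leq\sum_x\sum_{a}q(F_aP_x\varphi)+mS(p).
$$
If $x\notin W$, the inner sum equals $q(P_x\varphi)$. If $x\in W$, passing to the finer partition and back gives
$$
\sum_aq(F_aP_x\varphi)\leq\sum_yq(Q_yP_x\varphi)+mp_x\log N\leq q(P_x\varphi)+2mp_x\log N.
$$
Finally, $\sum_xq(P_x\varphi)\leq q(\varphi)+mS(p)$. $\square$

\section{Lower semicontinuity of the squashed entanglement}

\subsection{The main result}

Call $G=G_1+\ldots+G_m$ an \emph{admissible Hamiltonian} if each $G_k$ is a positive operator on $\H_{A_k}$, diagonal in some orthonormal basis, and
$$
\Tr\,e^{-\beta G_k}<+\infty\quad\text{for some }\beta>0\text{ and all }k\leq m-1.
$$
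No growth condition is imposed on $G_m$, and $G_m=0$ is allowed. Let $\{|x\rangle\}$ be the product eigenbasis, with $G|x\rangle=g_x|x\rangle$. For a state $\rho$ put
$$
J_G(\rho)=\sum_{x,y}|\langle x|\sqrt\rho\,|y\rangle|^2\big(\sqrt{g_x}-\sqrt{g_y}\big)^2.
$$
This is the meaning of $\|[\sqrt G,\sqrt\rho\,]\|_2^2$, and it is twice the Wigner--Yanase skew information of $\sqrt G$ \cite{WY}. Clearly $J_G(\rho)\leq2\Tr\,G\rho$. Also $J_G(\rho)=0$ for every state commuting with $G$, whatever its energy.

\begin{theorem}\label{main}
Let $\rho\in\S(\H_{A_1\ldots A_m})$ be a state such that $J_G(\rho)<+\infty$ for some admissible Hamiltonian $G$.

{\rm A)} $E_{sq}(\rho)=\Eh(\rho)$, where the value $+\infty$ is allowed.

{\rm B)} $\liminf_nE_{sq}(\rho^n)\geq E_{sq}(\rho)$ for every sequence of states $\rho^n$ converging to $\rho$.
\end{theorem}

Nothing is assumed about the states $\rho^n$ in part B. In particular, $E_{sq}(\rho)$ is the limit of $E_{sq}(P^n\rho P^n)$ for any products $P^n$ of finite rank projectors strongly converging to the unit operators.

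The idea of the proof is as follows. A smooth measurement of the energy scale on $A$ hardly increases $\Eh$ on average, but it changes the state. A measurement on a purifying system decomposes $\rho$ exactly, but it may increase $\Eh$ on average. When $J_G(\rho)$ is finite, the two measurements produce almost the same vectors, and so we obtain both properties at once.

\subsection{Proof of Theorem \ref{main}}

By rescaling $G$ we may assume that $\beta=1$. Let $R$ be a copy of $A$. For $\chi\in\H_{AR}$ put
$$
e(\chi)=2E_{sq}(\Tr_R\pr\chi),\qquad\eh(\chi)=2\Eh(\Tr_R\pr\chi),
$$
and $\|\chi\|_G=\|(1+G)^{1/2}\chi\|\in[0,+\infty]$, where $G$ acts on $A$. Purifying the extensions in (\ref{se}) shows that
\begin{equation}\label{iso}
e(\chi)=\inf_Vq(V\chi),
\end{equation}
where $V$ runs over the isometries from $\H_R$ to $\H_{CD}$ with infinite-dimensional $C$ and $D$.

Let $P^n$ be the product of the projectors onto the first $n$ eigenvectors of each $G_k$. Lower semicontinuity of $\Eh$, the inequality $\Eh\leq E_{sq}$ and definition (\ref{ue}) imply that
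\begin{equation}\label{lim}
\eh(\chi)=\lim_{n\to\infty}e(P^n\chi).
\end{equation}

\begin{lemma}\label{pert}
There is a constant $K$ depending only on $G$ such that
\begin{equation}\label{tri}
f(\chi+\xi)\leq(1+\varepsilon)f(\chi)+(1+1/\varepsilon)K\|\xi\|_G^2+r_\varepsilon(\|\chi\|,\|\xi\|)
\end{equation}
for $f=e$ and $f=\eh$, all $\chi,\xi\in\H_{AR}$ and all $\varepsilon>0$. If $\|\chi\|_G<+\infty$, then $e(\chi)=\eh(\chi)$.
\end{lemma}

\emph{Proof.} For a positive trace class operator $\sigma$ on $\H_{A_k}$ with $k<m$, the Gibbs variational principle gives $H(\sigma)\leq\Tr\,G_k\sigma+(\Tr\,\sigma)\log\Tr\,e^{-G_k}$. By property 2 there is therefore a constant $K$ such that $q(V\xi)\leq K\|\xi\|_G^2$ for every isometry $V$.

Apply (\ref{up}) to $V\chi$ and $V\xi$, drop the second term on the left and take the infimum over $V$. This proves (\ref{tri}) for $f=e$. To get it for $f=\eh$, apply the result to $P^n\chi$ and $P^n\xi$ and use (\ref{lim}). The projectors $P^n$ do not increase either of the norms involved.

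If $\|\chi\|_G<+\infty$, then $\|\chi-P^n\chi\|_G\to0$. Inequality (\ref{tri}) gives $e(\chi)\leq(1+\varepsilon)e(P^n\chi)+o(1)$ for each $\varepsilon$, and so $e(\chi)\leq\eh(\chi)$. $\square$
\medskip

Let $X$ be the operator $\sqrt G$ acting on $A$, and let $Y$ be the same operator acting on $R$. Both are diagonal in the basis $\{|x\rangle\otimes|y\rangle\}$, and we treat them as nonnegative functions of $(x,y)$.

\begin{lemma}\label{cut}
Let $\|\chi\|\leq1$, $\|(X-Y)\chi\|<+\infty$ and $\eh(\chi)<+\infty$. For any $\delta>0$ there are real functions $f_0,f_1$ with $f_0^2+f_1^2=1$ such that the vectors $\chi_a=f_a(Y)\chi$ satisfy
$$
\|\chi_0\|_G<+\infty,\qquad\|\chi_1\|\leq\delta,\qquad\eh(\chi_0)+\eh(\chi_1)\leq\eh(\chi)+\delta.
$$
\end{lemma}

\emph{Proof.} Let $L=2^j$ with $L^2\geq2m$. Put $f_0=\cos\theta$ and $f_1=\sin\theta$, where
$$
\theta(u)=\tfrac\pi2\min\{1,\max\{0,u/L-1\}\}.
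$$
Both functions take values in $[0,1]$, are constant on $[0,L]$ and on $[2L,+\infty)$, and have Lipschitz constant at most $2/L$. Round the local energies by setting
$$
\widetilde G_k=\min\{\lfloor G_k\rfloor,4L^2\},\qquad\widetilde X=\Big(\sum_k\widetilde G_k\Big)^{1/2},\qquad F_a=f_a(\widetilde X).
$$

\emph{Step 1. Along a sequence of values of $j$ tending to infinity,}
\begin{equation}\label{s1}
\eh(F_0\chi)+\eh(F_1\chi)\leq\eh(\chi)+o(1).
\end{equation}

Let $\{Q_y\}$ be the local partition given by the values of $\widetilde G_1,\ldots,\widetilde G_m$. It has at most $N=(4L^2+1)^m$ cells. Let $\{P_\ell\}$ be the coarser partition given by the values
$$
\ell_k=\lfloor2m\widetilde G_k/L^2\rfloor\in\{0,\ldots,8m\}.
$$
On the cell $P_\ell$ the function $\widetilde X^2$ takes values in the interval $[b_\ell,b_\ell+L^2/2)$, where $b_\ell=L^2\sum_k\ell_k/(2m)$. Let $W$ be the set of those $\ell$ for which $L^2/2<b_\ell<4L^2$. The operators $F_0$ and $F_1$ are scalar on all other cells.

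Put $p_\ell=\|P_\ell\chi\|^2$ and $w_j=\sum_{\ell\in W}p_\ell$. Apply Lemma \ref{meas} to the vectors $VP^n\chi$, whose weights on the cells do not exceed $p_\ell$. Take the infimum over $V$ and let $n\to\infty$. Since $P^n$ commutes with $F_a$, relations (\ref{iso}) and (\ref{lim}) give
$$
\eh(F_0\chi)+\eh(F_1\chi)\leq\eh(\chi)+2m\big[S(p)+w_j\log N\big].
$$

The number of cells $P_\ell$ is at most $(8m+1)^m$, and the weight of the cell $\ell=0$ tends to $\|\chi\|^2$ as $j\to\infty$. Hence $S(p)\to0$.

On a cell in $W$ no $\widetilde G_k$ equals $4L^2$, since otherwise $b_\ell\geq4L^2$. So $0\leq G-\widetilde X^2\leq m$ on such a cell, and $G$ takes values in $(4^j/2,\,5\cdot4^j)$ there. Each number belongs to at most two of these intervals, so $\sum_jw_j\leq2$. It follows that $\liminf_jjw_j=0$. As $\log N=O(j)$, this proves (\ref{s1}).
\smallskip

\emph{Step 2. For $a=0,1$,}
\begin{equation}\label{s2}
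\|f_a(Y)\chi-F_a\chi\|_G\to0\quad\text{as }j\to\infty.
\end{equation}

We claim that, pointwise,
\begin{equation}\label{pw}
(1+X^2)\big(f_a(X)-f_a(Y)\big)^2\leq68\,(X-Y)^2\,\mathbf 1_{\{\max(X,Y)>L\}}.
\end{equation}
The left side vanishes if $\max(X,Y)\leq L$. If $X\leq4L$, the Lipschitz bound gives the factor $4(1+16L^2)/L^2\leq68$. If $X>4L$, the left side vanishes unless $Y<2L$, and in that case it is at most $2X^2\leq8(X-Y)^2$. This proves (\ref{pw}).

Next, $\widetilde X\leq X$, so $f_a(X)\neq f_a(\widetilde X)$ only if $X>L$ and $\widetilde X<2L$. In that case no $\widetilde G_k$ equals $4L^2$, and hence $X-\widetilde X\leq\sqrt m$ and $X\leq3L$. Therefore
$$
(1+X^2)\big(f_a(X)-f_a(\widetilde X)\big)^2\leq40m\,\mathbf 1_{\{X>L\}}.
$$
Since $\|(X-Y)\chi\|$ is finite, (\ref{s2}) follows from these two bounds by dominated convergence.
\smallskip

\emph{Step 3.} The operator $F_0$ vanishes where $X>3L$. So $\|F_0\chi\|_G<+\infty$, and Step 2 gives $\|\chi_0\|_G<+\infty$. The function $f_1$ vanishes on $[0,L]$, so $\|\chi_1\|\to0$. By (\ref{tri}), (\ref{s1}) and (\ref{s2}), for each fixed $\varepsilon>0$,
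$$
\eh(\chi_0)+\eh(\chi_1)\leq(1+\varepsilon)\eh(\chi)+o(1)
$$
along the sequence of Step 1. Choose $\varepsilon$ with $\varepsilon\eh(\chi)<\delta/2$, and then take $j$ large. $\square$
\medskip

\emph{Proof of Theorem \ref{main}.} A) We may assume that $\Eh(\rho)<+\infty$. The vector
$$
\psi=\sum_{x,y}\langle x|\sqrt\rho\,|y\rangle\,|x\rangle\otimes|y\rangle
$$
purifies $\rho$, and $\|(X-Y)\psi\|^2=J_G(\rho)<+\infty$.

Fix $\delta>0$ and put $\tau_0=\psi$. Given $\tau_{i-1}$, apply Lemma \ref{cut} to it with $2^{-i}\delta$ in place of $\delta$, and denote the resulting vectors $\chi_0,\chi_1$ by $\varphi_i,\tau_i$. The vector $\tau_i$ again satisfies the hypotheses of the lemma. Indeed, $\eh(\tau_i)$ is finite, and $\tau_i$ is obtained from $\tau_{i-1}$ by a contraction commuting with $X-Y$.

The operators $f_a(Y)$ act on $R$ and their squares sum to one. Hence for every $n$
$$
\rho=\sum_{i\leq n}\Tr_R\pr{\varphi_i}+\Tr_R\pr{\tau_n},\qquad\sum_{i\leq n}\eh(\varphi_i)+\eh(\tau_n)\leq\eh(\psi)+\delta.
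$$
Since $\|\tau_n\|\to0$, we have $\rho=\sum_i\Tr_R\pr{\varphi_i}$. Each $\|\varphi_i\|_G$ is finite, so $e(\varphi_i)=\eh(\varphi_i)$ by Lemma \ref{pert}. Now (\ref{cc}) gives
$$
2E_{sq}(\rho)\leq\sum_ie(\varphi_i)=\sum_i\eh(\varphi_i)\leq2\Eh(\rho)+\delta.
$$
As $\delta$ is arbitrary, part A follows.

B) We have $\liminf_nE_{sq}(\rho^n)\geq\liminf_n\Eh(\rho^n)\geq\Eh(\rho)=E_{sq}(\rho)$. $\square$

\section{Applications}

To check the hypothesis of Theorem \ref{main}, one may estimate $\sqrt G$ by a measurement on any purifying system.

\begin{lemma}\label{est}
Let $\psi\in\H_{AR}$ be a purification of $\rho$ with an arbitrary system $R$. Let $\{|r\rangle\}$ be an orthonormal basis of $\H_R$ and let $\mu_r\geq0$. Then
$$
J_G(\rho)\leq2\sum_{x,r}|\langle x,r|\psi\rangle|^2\big(\sqrt{g_x}-\sqrt{\mu_r}\big)^2.
$$
\end{lemma}

\emph{Proof.} Define $T:\H_A\to\H_R$ by $\langle r|T|x\rangle=\langle\psi|x,r\rangle$, so that $|T|=\sqrt\rho$. Let $X_n$ and $Y_n$ be the diagonal operators with entries $\min\{\sqrt{g_x},n\}$ and $\min\{\sqrt{\mu_r},n\}$.

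The Araki--Yamagami inequality \cite{AY} states that $\||T'|-|T|\|_2\leq\sqrt2\,\|T'-T\|_2$ for Hilbert--Schmidt operators. Take $T'=e^{itY_n}Te^{-itX_n}$, divide by $t$ and let $t\to0$. This gives
$$
\|[X_n,\sqrt\rho\,]\|_2^2\leq2\|Y_nT-TX_n\|_2^2.
$$
The right side does not exceed the claimed bound, and Fatou's lemma completes the proof. $\square$

\subsection{Finite mutual information and maximally correlated states}

\begin{property}\label{re}
Let $G$ be an admissible Hamiltonian. Let $\sigma=\sum_{x\in\Omega}e^{-g_x}\pr x$ be a state, where $\Omega$ is a subset of the product eigenbasis. If $H(\rho\|\sigma)<+\infty$, then $J_G(\rho)<+\infty$.
\end{property}

\emph{Proof.} Write $\rho=\sum_r\lambda_r\pr{v_r}$ with $\lambda_r>0$ and orthonormal $v_r$. Take $\psi=\sum_r\sqrt{\lambda_r}\,v_r\otimes|r\rangle$ and $\mu_r=-\log\lambda_r$. The support of $\rho$ lies in that of $\sigma$, so only $x\in\Omega$ occur. As in \cite{NS}, put
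$$
a_{xr}=\lambda_r|\langle x|v_r\rangle|^2,\qquad b_{xr}=e^{-g_x}|\langle x|v_r\rangle|^2.
$$
Then $H(\rho\|\sigma)=\sum a_{xr}(g_x-\mu_r)=\sum a_{xr}\log(a_{xr}/b_{xr})$. Since $a\log(b/a)\leq b$, the negative terms of this series have total modulus at most $\sum b_{xr}\leq1$. Hence
$$
\sum a_{xr}\big(\sqrt{g_x}-\sqrt{\mu_r}\big)^2\leq\sum a_{xr}|g_x-\mu_r|\leq H(\rho\|\sigma)+2,
$$
and Lemma \ref{est} applies. $\square$

\begin{corollary}
The conclusions of Theorem \ref{main} hold for every state $\rho$ such that $I(A_1\!:\ldots:\!A_m)_\rho<+\infty$.
\end{corollary}

\emph{Proof.} Take faithful states $\sigma_k\geq\rho_{A_k}/2$ and put $G_k=-\log\sigma_k$. Then $H(\rho\|\sigma_1\otimes\ldots\otimes\sigma_m)\leq I(A_1\!:\ldots:\!A_m)_\rho+m\log2$, and Proposition \ref{re} applies. $\square$
\medskip

A state is \emph{maximally correlated} if it has the form $\sum_{i,j}\rho_{ij}|i\ldots i\rangle\langle j\ldots j|$ in some local orthonormal bases.

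\begin{corollary}\label{mc}
The conclusions of Theorem \ref{main} hold for every maximally correlated state.
\end{corollary}

\emph{Proof.} Let $\Delta(\rho)=\sum_i\rho_{ii}\pr{i\ldots i}$, and let $\rho_n$ be the normalized truncation of $\rho$ to the indices $i\leq n$. In finite dimensions
$$
I(A_1\!:\ldots:\!A_m|C)\geq I(A_1\!:\!A_2\ldots A_m|C)\geq2[H(A_1)-H(A)],
$$
where the second inequality is the extended strong subadditivity \cite{CL} (see also \cite{CW}). By property 3 this remains true for an arbitrary system $C$. Thus $E_{sq}(\rho_n)\geq H(\Delta(\rho_n))-H(\rho_n)=H(\rho_n\|\Delta(\rho_n))$. Lower semicontinuity of the relative entropy gives
\begin{equation}\label{coh}
\Eh(\rho)\geq H(\rho\|\Delta(\rho)).
\end{equation}

If the right side is infinite, then $E_{sq}(\rho)=\Eh(\rho)=+\infty$, and part B follows from lower semicontinuity of $\Eh$. Otherwise take a strictly positive probability distribution $\pi_i\geq\rho_{ii}/2$ and put $G_k=-\frac1m\sum_i(\log\pi_i)\pr i$. This Hamiltonian is admissible with $\beta=m$. The state $\sigma=\sum_i\pi_i\pr{i\ldots i}$ has the form required in Proposition \ref{re}, and $H(\rho\|\sigma)\leq H(\rho\|\Delta(\rho))+\log2$. $\square$

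\begin{example}
Let $\{p_i\}_{i\geq0}$ be a probability distribution with infinite entropy, and let $0<s<1$. Put
$$
\rho=\sum_{i,j}\sqrt{p_ip_j}\,s^{|i-j|}\,|ii\rangle\langle jj|.
$$
Both marginal entropies and the mutual information of $\rho$ are infinite.

Let $\gamma_u=(1-s^2)s^{2u}$ for $u\geq0$ and $\gamma_u=0$ for $u<0$. Then $\rho=\sum_{z\in\mathbb Z}\pr{v_z}$, where $v_z=\sum_i\sqrt{p_i\gamma_{i-z}}\,|ii\rangle$. The mean entanglement of this decomposition is the conditional entropy of $i-z$ given $z$, which is at most the entropy of $\gamma$. So $E_{sq}(\rho)<+\infty$ by (\ref{cc}). Inequality (\ref{coh}) then shows that $E_{sq}(\rho)>0$ and that $H(\rho)=+\infty$.

Thus $\rho$ is an entangled state with finite squashed entanglement that satisfies none of the entropy conditions of \cite{SE,LS}. It is covered by Corollary \ref{mc}.
\end{example}

\subsection{Bosonic systems}

Assume that each of $A_1,\ldots,A_{m-1}$ consists of finitely many bosonic modes. If $A_m$ does too, the total photon number is an admissible Hamiltonian, and Theorem \ref{main} applies to every state commuting with it. In the next result $A_m$ is arbitrary and no symmetry is assumed.

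\begin{corollary}\label{loss}
Let $\Phi$ act on every mode of $A_1\ldots A_{m-1}$ by a non-unitary one-mode phase-covariant Gaussian channel. Then the conclusions of Theorem \ref{main} hold for $\rho=\Phi\otimes\id_{A_m}(\sigma)$, where $\sigma$ is an arbitrary state. In particular, the function
$$
\sigma\mapsto E_{sq}(\Phi\otimes\id_{A_m}(\sigma))
$$
is lower semicontinuous on the whole state space.
\end{corollary}

\emph{Proof.} Up to a phase rotation, each of the one-mode channels is a pure loss channel followed by a quantum limited amplifier \cite{GP}. At least one of these factors is not the identity. Absorb everything preceding the last such factor into $\sigma$. We may then assume that each mode undergoes either pure loss with transmissivity $\lambda<1$ or quantum limited amplification with gain $\kappa>1$.

Take the standard dilations with the vacuum in the environment, and include the environment modes in $R$. For one mode, let $k$ and $l$ be the photon numbers of the output and of the environment. They determine the input photon number $n$. We use the inequality $(\sqrt u-\sqrt v)^2\leq(u-v)^2/v$ for $v>0$.

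For loss, $n=k+l$, and given $n$ the number $k$ is binomial with mean $\lambda n$ and variance $\lambda(1-\lambda)n$. Put $\mu=\lambda l/(1-\lambda)$. If $\lambda n=0$, then $k=\mu=0$. Otherwise, comparing both $k$ and $\mu$ with $\lambda n$ gives
$$
\mathbb E\big[(\sqrt k-\sqrt\mu)^2\,\big|\,n\big]\leq2(1-\lambda)+\frac{2\lambda^2}{1-\lambda}.
$$

For amplification, $n=k-l$, and given $n$ the number $l$ is negative binomial with mean $(\kappa-1)(n+1)$ and variance $\kappa(\kappa-1)(n+1)$. Put $\mu=\kappa l/(\kappa-1)$. Comparing both $k$ and $\mu$ with $\kappa(n+1)$ gives
$$
\mathbb E\big[(\sqrt k-\sqrt\mu)^2\,\big|\,n\big]\leq2\kappa+\frac{2\kappa^2}{\kappa-1}.
$$

Neither bound depends on $n$. Let $G$ be the total photon number of $A_1\ldots A_{m-1}$, with $G_m=0$. Estimate it by the sum of the numbers $\mu_i$ over the modes. Since
$$
\Big(\sqrt{\textstyle\sum_ik_i}-\sqrt{\textstyle\sum_i\mu_i}\Big)^2\leq\sum_i\big(\sqrt{k_i}-\sqrt{\mu_i}\big)^2,
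$$
Lemma \ref{est} shows that $J_G(\rho)<+\infty$. $\square$
\medskip

Every infinite-dimensional separable Hilbert space can be identified with the space of one mode. So Corollary \ref{loss} gives a formula for $\Eh$ that is valid for all states.

\begin{corollary}\label{all}
Identify each of $A_1,\ldots,A_{m-1}$ with one mode, and let $\Phi_\lambda$ be pure loss with transmissivity $\lambda$ on each of them. Then for every state $\rho$
$$
\Eh(\rho)=\lim_{\lambda\uparrow1}E_{sq}(\Phi_\lambda\otimes\id_{A_m}(\rho)).
$$
\end{corollary}

\emph{Proof.} Let $\rho_\lambda=\Phi_\lambda\otimes\id_{A_m}(\rho)$. For $\lambda<1$, Corollary \ref{loss} and monotonicity of $\Eh$ give $E_{sq}(\rho_\lambda)=\Eh(\rho_\lambda)\leq\Eh(\rho)$. Since $\rho_\lambda\to\rho$, lower semicontinuity of $\Eh$ completes the proof. $\square$
\medskip

What remains of the conjecture of \cite{SE,LS} is therefore continuity of the function $\lambda\mapsto E_{sq}(\rho_\lambda)$ at the point $\lambda=1$. By Theorem \ref{main}, this can fail only if $\Eh(\rho)$ is finite and $J_G(\rho)$ is infinite for every admissible Hamiltonian $G$. We leave this case open.

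\end{document}
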